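# A Two-Sample Proof of the Error Bound for Iterative Value-Aware Model Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short and self-contained proof of the finite-sample guarantee for Iterative Value-Aware Model Learning (IterVAML). The original analysis relies on local Rademacher complexities, a Bernstein condition, and peeling. We instead fit the model a second time on an independent dataset, and study how much worse the two fits perform on each other's data. This single quantity controls both the excess error and the distance between the fits, and elementary chaining bounds it. We obtain the original rate, with constant one in front of the approximation error, as well as the original error propagation bound. We also show that the published dependence on the confidence level is false at extreme levels. Our bound holds at every level.

## 1 Introduction

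IterVAML [Farahmand, 2018] is a model-based reinforcement learning algorithm in the value-aware framework of Farahmand et al. [2017]. At each step of approximate value iteration, it fits a transition model to predict the next-state expectation of the current value function. Its central guarantee concerns a convex model space whose metric entropy at scale $\varepsilon$ is of order $\varepsilon^{-2\alpha}$, with $0<\alpha<1$. With $n$ samples, the squared error of the learned model exceeds the best error in the space by $O(n^{-1/(1+\alpha)})$. An error propagation argument turns this into a guarantee for the final policy.

The model-learning bound is an oracle inequality for least squares over a convex class. Such inequalities are usually proved with local Rademacher complexities [Bartlett et al., 2005], as in the original paper, or more simply with offset complexities [Liang et al., 2015, Vijaykumar, 2021]. Both approaches compare the empirical minimizer with a population minimizer. The two play different roles, and part of the work goes into reconciling them.

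We compare two *empirical* minimizers, which makes the problem symmetric from the start. The resulting proof has no auxiliary lemmas and quotes no theorem on empirical processes (Section 3.1). We then give a short proof of the error propagation bound and deduce the guarantee for the policy (Section 3.2). Our Theorems 1–3 correspond to Theorems 1–3 in the conference version of Farahmand [2018].

One correction is unavoidable. The published Theorem 1 claims a factor $\sqrt{\log(1/\delta)}$ for every failure probability $\delta$. This is false when $\delta$ is extremely small or tends to one. We prove a bound for all $\delta$ and derive the published formula from it on an explicit range. Appendix A shows that the published formula cannot be extended substantially beyond that range.

## 2 Background on Iterative Value-Aware Model Learning

Consider a Markov Decision Process with state space $\mathcal X$, finite action space $\mathcal A$, transition kernel $\mathcal P^*$, discount factor $0\le\gamma<1$, and known expected reward $r$ with $|r|\le R_{\max}$. For a kernel $\mathcal P$ and a pair $z=(x,a)$, write $\mathcal P_zV=\int \mathcal P(\mathrm dx'|z)V(x')$. The Bellman optimality operator of $\mathcal P$ is $T^*_{\mathcal P}Q=r+\gamma\mathcal P\max_aQ$. The action-value function of a policy $\pi$ is $Q^\pi$, and the optimal one is $Q^*$.

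IterVAML is given a space $\mathcal M$ of transition kernels, a space $\mathcal F^{|\mathcal A|}$ of action-value functions, and an initial $\hat Q_0\in\mathcal F^{|\mathcal A|}$. At iteration $k=0,\dots,K-1$, it receives $n$ transitions $W_i=(Z_i,X_i')$. With $V=\hat V_k=\max_a\hat Q_k(\cdot,a)$, it computes

$$
\hat{\mathcal P}\in\operatorname*{argmin}_{\mathcal P\in\mathcal M}\sum_{i=1}^n\ell_{\mathcal P}(W_i),
\qquad \ell_{\mathcal P}(z,x')=|\mathcal P_zV-V(x')|^2. \tag{1}
$$

It sets $\hat{\mathcal P}^{(k+1)}=\hat{\mathcal P}$, and obtains $\hat Q_{k+1}\in\mathcal F^{|\mathcal A|}$ by a least-squares fit to $T^*_{\hat{\mathcal P}^{(k+1)}}\hat Q_k$ at the points $Z_i$. The output $\pi_K$ is greedy with respect to $\hat Q_K$.

As in the original analysis, all functions involved are taken to be measurable. In particular, the minimizer in (1) is selected by a measurable rule. If the rule breaks ties at random, we condition on that randomness.

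## 3 Theoretical Analysis of IterVAML

We first bound the error of (1) for a fixed $V$, and then follow the errors through the iterations.

### 3.1 Error Analysis for One Model-Learning Step

The quantity to be bounded is the excess error

$$
\mathcal E=\big\|(\hat{\mathcal P}_z-\mathcal P^*_z)V\big\|_{2,\nu}^2-\inf_{\mathcal P\in\mathcal M}\big\|(\mathcal P_z-\mathcal P^*_z)V\big\|_{2,\nu}^2 .
$$

**Assumption A1 (Samples)** The transitions are i.i.d., with $Z_i\sim\nu$ and $X_i'\sim\mathcal P^*(\cdot|Z_i)$. Different iterations use independent datasets.

**Assumption A2 (Model Space)** The space $\mathcal M$ is convex, and the minimum in (1) is attained. There are $c,R>0$ and $0<\alpha<1$ such that, for all $\varepsilon>0$ and all finite sequences $z_{1:m}$,

$$
\log\mathcal N(\varepsilon,\mathcal M,L_2(z_{1:m}))\le c\,(R/\varepsilon)^{2\alpha}.
$$

Here $\mathcal N$ is the covering number, with centres in $\mathcal M$, for the distance $\big(\frac1m\sum_i\|\mathcal P_{z_i}-\mathcal P'_{z_i}\|_1^2\big)^{1/2}$, where $\|\cdot\|_1$ is the total variation norm.

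This asks no more than the original assumption. Farahmand [2018] requires compactness, which ensures that the minimum is attained. That paper also uses a norm $\|\cdot\|_2$ on next-state distributions, but only through $\|\cdot\|_1\le\|\cdot\|_2$, which holds for densities with respect to a probability measure.

Our conventions on covers are harmless too. Suppose the bound is given only for $m=n$ and with arbitrary centres. To cover at length $2n$, the only length we use, intersect the balls of $\varepsilon/2$-covers for the two halves and pick a model in each nonempty intersection. This replaces $c$ by $8c$.

**Assumption A3 (Value Function)** The function $V$ does not depend on the dataset, and $|V|\le V_{\max}$.

Throughout, $C$ denotes a finite constant that depends only on $\alpha$ and the entropy constant $c$. We also write

$$
s=(nR^2)^{\frac{\alpha}{1+\alpha}},\qquad\text{so that}\qquad \frac sn=\frac{R^{\frac{2\alpha}{1+\alpha}}}{n^{\frac1{1+\alpha}}}.
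$$

**Theorem 1.** *Under Assumptions A1–A3, for every $0<\delta<1$, with probability at least $1-\delta$,*

$$
\mathcal E\le CV_{\max}^2\,\frac{s+\log(e/\delta)}{n}. \tag{2}
$$

*In particular, if $\log2\le\log(1/\delta)\le s^2$, then with the same probability*

$$
\big\|(\hat{\mathcal P}_z-\mathcal P^*_z)V\big\|_{2,\nu}^2\le\inf_{\mathcal P\in\mathcal M}\big\|(\mathcal P_z-\mathcal P^*_z)V\big\|_{2,\nu}^2+\frac{CV_{\max}^2R^{\frac{2\alpha}{1+\alpha}}\sqrt{\log(1/\delta)}}{n^{\frac1{1+\alpha}}}. \tag{3}
$$

*Proof.* Rescale so that $V_{\max}=1$, and let $L(\mathcal P)=\mathbb E\,\ell_{\mathcal P}(W_1)$. Since $\mathcal P^*_zV$ is the conditional mean of $V(X')$, the difference between $L(\mathcal P)$ and $\|(\mathcal P_z-\mathcal P_z^*)V\|_{2,\nu}^2$ does not depend on $\mathcal P$. Hence $\mathcal E=L(\hat{\mathcal P})-\inf_{\mathcal M}L$.

**Step 1: Fit twice.** Call the given dataset $W^+$, and let $W^-$ be an independent copy. Put $\hat L^\pm(\mathcal P)=\sum_i\ell_{\mathcal P}(W_i^\pm)$, and let $\hat{\mathcal P}^\pm$ be the two minimizers, so that $\hat{\mathcal P}^+=\hat{\mathcal P}$. Define

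$$
D=\big[\hat L^+(\hat{\mathcal P}^-)-\hat L^+(\hat{\mathcal P}^+)\big]+\big[\hat L^-(\hat{\mathcal P}^+)-\hat L^-(\hat{\mathcal P}^-)\big].
$$

Let $d(\mathcal P,\mathcal P')^2$ be the sum of $|(\mathcal P_z-\mathcal P_z')V|^2$ over the $2n$ sample points $z=Z_i^\pm$. We claim that

$$
n\mathcal E\le\mathbb E[D\mid W^+]\qquad\text{and}\qquad d(\hat{\mathcal P}^+,\hat{\mathcal P}^-)^2\le D. \tag{4}
$$

The first bracket in $D$ is nonnegative, and the second is at least $\hat L^-(\hat{\mathcal P}^+)-\hat L^-(\mathcal P)$ for any fixed $\mathcal P\in\mathcal M$. Averaging over $W^-$ and then taking the supremum over $\mathcal P$ proves the first claim.

For the second, consider the quadratic $t\mapsto\hat L^+((1-t)\hat{\mathcal P}^++t\hat{\mathcal P}^-)$. As $\mathcal M$ is convex, its minimum over $[0,1]$ is at $0$, so its linear coefficient is nonnegative. The first bracket is therefore at least the coefficient of $t^2$, which is the part of $d(\hat{\mathcal P}^+,\hat{\mathcal P}^-)^2$ coming from $W^+$. By symmetry, the second bracket is at least the part coming from $W^-$.

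**Step 2: Swap.** Draw independent uniform signs $\sigma_i$, exchange $W_i^+$ and $W_i^-$ whenever $\sigma_i=-1$, and recompute $\hat{\mathcal P}^\pm$ and $D$. This changes neither the distribution of $D$ nor the distance $d$. Condition on the data before the exchange, so that only the signs are random. Then

$$
D=Y(\hat{\mathcal P}^+)-Y(\hat{\mathcal P}^-),\qquad\text{where}\quad Y(\mathcal P)=\sum_{i=1}^n\sigma_i\big[\ell_{\mathcal P}(W_i^-)-\ell_{\mathcal P}(W_i^+)\big].
$$

Since $|\ell_{\mathcal P}(z,x')-\ell_{\mathcal P'}(z,x')|\le4|(\mathcal P_z-\mathcal P'_z)V|$, we have $Y(\mathcal P)-Y(\mathcal P')=\sum_i\sigma_iv_i$ with $\sum_iv_i^2\le32\,d(\mathcal P,\mathcal P')^2$. For fixed $\mathcal P,\mathcal P'$ and an integer $m\ge1$, it follows that

$$
\mathbb E_\sigma|Y(\mathcal P)-Y(\mathcal P')|^{2m}\le\big(32\,m\,d(\mathcal P,\mathcal P')^2\big)^m. \tag{5}
$$

This is Khintchine's inequality. To verify it, expand the power, compare term by term with standard Gaussians in place of the signs, and use $(2m-1)!!\le m^m$.

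**Step 3: Chain.** Put $\eta=\sqrt s$ and $h=c(2nR^2/\eta^2)^\alpha\le2cs$. The distance $d$ is at most $\sqrt{2n}$ times the distance in A2. So for each $j\ge0$ there is a $2^{-j}\eta$-cover $N_j$ of $(\mathcal M,d)$ with $\log|N_j|\le h4^{\alpha j}$. With $N_{-1}=N_0$ and $0/0=0$, define

$$
\xi_j=\max_{\mathcal P\in N_j,\ \mathcal P'\in N_{j-1}}\frac{|Y(\mathcal P)-Y(\mathcal P')|}{d(\mathcal P,\mathcal P')}.
$$

Let $\mathcal P_j^\pm\in N_j$ be nearest to $\hat{\mathcal P}^\pm$. Then $d(\mathcal P_j^\pm,\mathcal P_{j-1}^\pm)\le3\cdot2^{-j}\eta$ for $j\ge1$, and (4) gives $d(\mathcal P_0^+,\mathcal P_0^-)\le\sqrt D+2\eta$. Since $Y$ is continuous with respect to $d$, telescoping along the two sequences yields

$$
D\le\xi_0\sqrt D+6\eta\sum_{j\ge0}2^{-j}\xi_j,
\qquad\text{hence}\qquad
D\le\xi_0^2+12\eta\sum_{j\ge0}2^{-j}\xi_j, \tag{6}
$$

where we used $\xi_0\sqrt D\le(\xi_0^2+D)/2$.

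Fix $p\ge1$ and take $m=\lceil p+2h4^{\alpha j}\rceil$. The maximum defining $\xi_j$ has at most $e^m$ terms, so (5) gives $\mathbb E_\sigma\xi_j^{2m}\le(32em)^m$. Thus $\|\xi_j\|_{L_{2p}}\le\sqrt{32em}\le14\sqrt{p+h4^{\alpha j}}$. Taking norms in (6) and summing the geometric series, which converges because $\alpha<1$, we get

$$
\|D\|_{L_p}\le196(p+h)+168\,\eta\Big(2\sqrt p+\frac{\sqrt h}{1-2^{\alpha-1}}\Big)\le C(s+p). \tag{7}
$$

The bound does not depend on the data, so it also holds unconditionally. By (4) and Jensen's inequality, $\|n\mathcal E\|_{L_p}\le C(s+p)$. Markov's inequality gives $\mathbb P\{n\mathcal E>eC(s+p)\}\le e^{-p}$, and the choice $p=\log(e/\delta)$ proves (2). Finally, $s+1+t\le4s\sqrt t$ whenever $\log2\le t\le s^2$, which gives (3). $\square$

Inequality (3) is the bound displayed in Theorem 1 of Farahmand [2018]. Inequalities of the form (2) are known in regression, and our contribution is the proof. We compare it with the earlier ones.

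The original proof applies the localization theorem of Bartlett et al. [2005] twice, and that theorem rests on Talagrand's concentration inequality. It also verifies a Bernstein condition, computes two fixed points by entropy integrals, and handles the noise by peeling. Localizing the excess loss directly is shorter (see van der Laan [2026] for a recent account), but still needs the Bernstein condition, a uniform local concentration bound, and a fixed point.

Several works avoid this machinery. Liang et al. [2015] introduce offset complexities for i.i.d. data, with a lower isometry assumption for their tail bound. Kanade et al. [2022] obtain exponential tails through an exponential Efron–Stein inequality. Balázs et al. [2016] chain directly, under a moment condition and with a metric that dominates the loss increments pointwise.

The closest argument, and the simplest we know, is that of Vijaykumar [2021]. It bounds the excess error by an offset empirical process centred at a population minimizer. It then symmetrizes under a convex function, which leaves a quadratic term that depends on the signs. A contraction argument converts the result to an offset Rademacher process, which is then chained.

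We share with that argument the use of first-order optimality, symmetrization, and chaining. We remove the population minimizer, the offset processes, and the contraction step. The reason is that one fit provides curvature on only one of the two samples, and swapping destroys this. The second fit provides curvature on the other sample, so the distance in (4) is invariant under swaps.

The individual devices are classical. The ghost sample goes back to Vapnik and Chervonenkis [1971]. Step 3 is the chaining of Dudley [1967], carried out for all moments as in Dirksen [2015], with the coarsest scale treated separately as in Liang et al. [2015] and Balázs et al. [2016]. Adding the optimality inequalities of two minimizers is familiar from algorithmic stability [Bousquet and Elisseeff, 2002], and Raginsky and Recht [2026] compare the minimizers of two datasets deterministically. We are not aware of an earlier proof of the fast rate that combines the two inequalities (4) with swapping.

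### 3.2 Error Propagation

We now pass from the errors of the individual iterations to the loss of the output policy, measured under a state-action distribution $\rho$. For a policy $\pi$, write $(\mathcal P^\pi f)(z)=\int\mathcal P^*(\mathrm dx'|z)f(x',\pi(x'))$.

**Definition 1** (Concentrability; Farahmand [2018])**.** *Let*

$$
\bar c(m)=\sup_{\pi_1,\dots,\pi_m}\left\|\frac{\mathrm d(\rho\mathcal P^{\pi_1}\cdots\mathcal P^{\pi_m})}{\mathrm d\nu}\right\|_{2,\nu},
\qquad
\bar C(\rho,\nu)=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}\bar c(m),
$$

*where $\bar c(m)=\infty$ if one of these densities does not exist.*

**Theorem 2.** *Let $(\hat Q_k)$ and $(\hat{\mathcal P}^{(k)})$ be any sequences with $|\hat Q_0|\le R_{\max}/(1-\gamma)$, and let $\pi_K$ be greedy with respect to $\hat Q_K$. Put $\varepsilon_k=T^*_{\hat{\mathcal P}^{(k+1)}}\hat Q_k-\hat Q_{k+1}$ and $e_k=(\mathcal P^*-\hat{\mathcal P}^{(k+1)})\hat V_k$. Then*

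$$
\|Q^*-Q^{\pi_K}\|_{1,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\Big[\bar C(\rho,\nu)\max_{0\le k<K}\big(\|\varepsilon_k\|_{2,\nu}+\gamma\|e_k\|_{2,\nu}\big)+2\gamma^KR_{\max}\Big].
$$

*Proof.* The operator $Sf=\mathcal P^*\max_af$ is monotone, subadditive, and positively homogeneous, and it fixes constants. Choosing maximizing actions shows that $S^mf=\mathcal P^{\pi_1}\cdots\mathcal P^{\pi_m}f$ for some policies that depend on $f$. The Cauchy–Schwarz inequality therefore gives

$$
\int S^m|f|\,\mathrm d\rho\le\bar c(m)\|f\|_{2,\nu}. \tag{8}
$$

Let $\Delta_k=\varepsilon_k+\gamma e_k$, $G_k=|Q^*-\hat Q_k|$, and $H=Q^*-Q^{\pi_K}\ge0$. We have

$$
G_{k+1}\le|\Delta_k|+\gamma SG_k,\qquad H\le2\gamma SG_K+\gamma SH.
$$

The first inequality follows by subtracting $\hat Q_{k+1}=r+\gamma S\hat Q_k-\Delta_k$ from $Q^*=r+\gamma SQ^*$. For the second, the Bellman equations give $H=\gamma(SQ^*-\mathcal P^{\pi_K}Q^*)+\gamma\mathcal P^{\pi_K}H$, and greediness gives $\max_aQ^*(x,a)-Q^*(x,\pi_K(x))\le2\max_aG_K(x,a)$.

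Both $H$ and $G_0$ are at most $2R_{\max}/(1-\gamma)$. Iterating the two inequalities, we obtain

$$
H\le2\sum_{m\ge1}\gamma^mS^mG_K\le2\sum_{m\ge1}\sum_{j=0}^{K-1}\gamma^{m+j}S^{m+j}|\Delta_{K-1-j}|+\frac{4\gamma^{K+1}R_{\max}}{(1-\gamma)^2}.
$$

Integrate against $\rho$, apply (8), and note that at most $l$ pairs $(m,j)$ satisfy $m+j=l$. $\square$

This proof follows the scheme of Munos [2007] and Farahmand et al. [2010]. Taking a maximum over actions replaces their separate upper and lower recursions by a single one. Chen and Jiang [2019] use a similar device for fitted Q-iteration.

**Assumption A4 (Value Function Space)** Every $Q\in\mathcal F^{|\mathcal A|}$ satisfies $|Q|\le V_{\max}\le R_{\max}/(1-\gamma)$.

**Theorem 3.** *Run IterVAML under Assumptions A1, A2, and A4, and let $\mathcal F^+=\{\max_aQ(\cdot,a):Q\in\mathcal F^{|\mathcal A|}\}$. For every $0<\delta<1$, with probability at least $1-\delta$,*

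$$
\|Q^*-Q^{\pi_K}\|_{1,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\Big[\bar C(\rho,\nu)\Big(\max_{0\le k<K}\|\varepsilon_k\|_{2,\nu}+\gamma e_{\rm model}(n)\Big)+2\gamma^KR_{\max}\Big],
$$

*where*

$$
e_{\rm model}(n)=\sup_{V\in\mathcal F^+}\inf_{\mathcal P\in\mathcal M}\|(\mathcal P_z-\mathcal P_z^*)V\|_{2,\nu}+CV_{\max}\sqrt{\frac{s+\log(eK/\delta)}n}.
$$

*If $\log2\le\log(K/\delta)\le s^2$, the last term may be replaced by the published expression*

$$
CV_{\max}R^{\frac\alpha{1+\alpha}}\sqrt[4]{\log(K/\delta)}\;n^{-\frac1{2(1+\alpha)}}. \tag{9}
$$

*Proof.* Conditionally on the earlier iterations, $\hat V_k$ is a fixed element of $\mathcal F^+$ and the current dataset satisfies A1. Apply Theorem 1 with failure probability $\delta/K$ and take square roots to get $\|e_k\|_{2,\nu}\le e_{\rm model}(n)$. A union bound over $k$ and Theorem 2 finish the proof. Using (3) in place of (2) gives (9). $\square$

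## 4 Conclusion

We have proved the guarantees of IterVAML, with a corrected dependence on the confidence level, by comparing two independent fits. The gap $D$ dominates the excess error on average, dominates the squared distance between the fits, and becomes an increment of a Rademacher sum after swapping. Given these three facts, one chaining argument yields both the fast rate and its exponential tail.

## A The Range of Confidence Levels

This appendix is not needed for Theorems 1–3. It examines the published formula (3) outside the range stated in Theorem 1.

### A.1 Very Small Model Spaces

The original proof assumes $R\ge1$ (Proposition 12 of the extended version), although the theorem does not say so. For completeness, we show that if $s\le1$, then (3) holds for every $\delta\le1/2$.

In Step 3, choose $\eta=(2c)^{1/(2\alpha)}R\sqrt{2n}$ instead, so that $h=1/2$. Then $N_0$ is a single point and $\xi_0=0$. The term $196(p+h)$ disappears from (7), leaving $\|n\mathcal E\|_{L_p}\le CR\sqrt{np}$. Since $nR^2\le1$, we have $R\sqrt n\le s$. Markov's inequality with $p=\log(e/\delta)\le3\log(1/\delta)$ gives (3).

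### A.2 A Counterexample at Extreme Levels

Take states $\{0,1\}$ and actions $\{a_1,a_2\}$. Under the kernel $\mathcal P^\theta$, whatever the current state, $a_1$ leads to state $1$ with probability $\theta$, and $a_2$ does so with probability $3/4$. Let $\mathcal M=\{\mathcal P^\theta:0\le\theta\le1\}$ and $\mathcal P^*=\mathcal P^{1/2}$. Let $V(x)=x$ and $V_{\max}=1$. Under $\nu$, the state is uniform and, independently, the action is $a_1$ with probability $q$.

The space $\mathcal M$ is convex and compact. Distances in it are at most $2|\theta-\theta'|$ in either norm discussed after A2, so its covering number is at most $1+\lfloor1/\varepsilon\rfloor$. Thus the original assumptions hold for every $\alpha$ and every $R\ge1$, with $c$ depending only on $\alpha$. (In the original notation, take $\mathcal M_0=\mathcal M$ and $J(\mathcal P)=\sup_z\|\mathcal P_z\|_1=1$.)

**Proposition 4.** *If $3\le t\le n$ and $q=t/n$, then $\mathbb P\{\mathcal E\ge t/(4n)\}>e^{-t}$.*

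*Proof.* Suppose that $a_1$ occurs in the dataset and always leads to state $1$. Then (1) has the unique solution $\theta=1$, and $\mathcal E=q/4$. This event has probability

$$
(1-q/2)^n-(1-q)^n\ge2^{-t}-e^{-t}>e^{-t},
$$

where we used $1-q/2\ge2^{-q}$ for $0\le q\le1$, and $t\ge3$. $\square$

With $\delta=e^{-t}$, formula (3) would require $t\le4Cs\sqrt t$, that is, $t\le16C^2s^2$. For $R=1$ we have $s^2=o(n)$, so no constant makes (3) valid for all $\delta$, and the threshold $s^2$ in Theorem 1 has the right order. In the original proof, the problem arises in Proposition 12, where $\log(1/\delta)$ is absorbed into $\sqrt{\log(1/\delta)}$.

Formula (3) also fails as $\delta\to1$. For $n=q=1$ we always have $\mathcal E=1/4$, while the claimed bound tends to zero.

Conversely, nothing is lost by passing to (2). Let $R\ge1$ and $t=\log(1/\delta)\ge\log2$. Suppose that (3) holds with a constant $C'$ in this example, for all $q$, at the given $n$, $R$, and $\delta$. Proposition 4 forces $\min(t,n)\le\max(3,4C's\sqrt t)$. Since $\mathcal E\le4V_{\max}^2$ always, (2) remains true with $1+\min(t,n)$ in place of $\log(e/\delta)$. It therefore implies (3) for every problem with these parameters, with a constant depending only on $C$ and $C'$.

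Finally, (9) needs a restriction for the same reason. In the example, take $q=\gamma=1/2$, $r(x,a)=x$, $\hat Q_0=r$, and $K=n$. Let $\mathcal F^{|\mathcal A|}$ consist of all functions with values in $[0,2]$. With probability $(1-o(1))(3/4)^n$, every dataset contains all four state-action pairs, and $a_1$ always leads to state $1$ in the last dataset.

On this event all regression errors vanish, $\hat V_k(1)-\hat V_k(0)=1$ for every $k$, and the last model has $\theta=1$. Hence $\pi_K$ always selects $a_1$, whereas $a_2$ is optimal, and $Q^*-Q^{\pi_K}=\frac14\sum_{l\ge2}2^{-l}=\frac18$. But $\bar C(\rho,\nu)\le2$ and the approximation term is zero, so the bound based on (9) with $\delta=2^{-n}$ tends to zero. For large $n$, it is violated with probability greater than $\delta$.
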